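# An elementary proof of the hybrid maximum principle for two regions with a Lipschitz interface

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Mayer problem with fixed horizon, fixed initial state and free final state. The dynamics is given by two $C^1$ control systems, acting on either side of the zero set of a locally Lipschitz function. Under a strong transverse hypothesis, Bayen, Bouali and Nacry derived a hybrid maximum principle for this problem by mollifying the interface. We give a short direct proof, which relies on no other maximum principle and needs no convexity of the dynamics. We penalize the switching condition exactly, vary the control by inserting needles, and obtain the jump of the covector by separating two finite-dimensional convex sets. We also settle a boundary case in which the original statement needs a correction: if the optimal trajectory reaches the interface exactly at the final time, the covector must be allowed to jump at that time.

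## 1 Introduction

The Pontryagin Maximum Principle (PMP) [15] associates with an optimal control a covector along which the Hamiltonian is maximized. In a *regional* problem, the dynamics changes when the state passes from one region to another. The corresponding statement is the Hybrid Maximum Principle (HMP), in which the covector may jump at each crossing. For a $C^1$ interface crossed transversally, the jump is normal to the interface, see, *e.g.*, [1, 2, 13].

Bayen, Bouali and Nacry [4] considered two regions separated by $\{\psi=0\}$, with $\psi$ only locally Lipschitz. Their main result [4, Theorem 4.1] states that, under a strong transverse hypothesis, the jump is a multiple of a Clarke subgradient of $\psi$. Their proof mollifies $\psi$, establishes the convergence of the regularized problems, applies the smooth HMP of [2] to each of them, bounds the multipliers, and passes to the limit in the covectors. Regularization of nonsmooth interfaces is studied further in [5].

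Another route is suggested in [4, Section 5]. One passes to a problem with a free switching time, as in [3], and applies a nonsmooth maximum principle, either for multiprocesses ([9], [8, Theorem 22.20]) or after the augmentation of [10]. Abnormal multipliers must then be excluded. This route is quick to describe, but it rests on a maximum principle with nonsmooth endpoint constraints, whose proof contains the difficulty.

The purpose of this paper is to prove the result from first principles. Besides basic facts on differential equations and on the Clarke subdifferential, we use only the intermediate value theorem and the separation of convex sets in $\mathbb R^{n+1}$. There are three steps.

1. By transversality, switching dynamics at a point $y$ off the interface can improve on the optimal cost by at most $L|\psi(y)|$. This removes the interface constraint, and no abnormal case arises.
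2. We insert constant pieces into the optimal control and compress it to keep the horizon fixed. The first order effects form a convex set. No Lebesgue point and no regularity of the control at the crossing time are needed.
3. On the variations that decrease the cost, the Dini derivative of $\psi$ cannot vanish, so it has a constant sign. Once this sign is known, one separation gives the jump.

The outcome is a single inequality, which contains both the maximization condition and the constancy of the Hamiltonian.

The ingredients have well-known origins. Packets of needles and separation go back to [15]. Inserting a needle, instead of overwriting the control, is the change of time of Dubovitskii and Milyutin [12], see [11, Remark 4]. Exact penalization follows the idea of [7, Proposition 2.4.3], and the comparison with freely switched trajectories follows that of [3]. Lemma 4.1 is an elementary one-constraint relative of the multiplier rules of Clarke [6] and Ioffe [14]. Our contribution is to combine these ideas so that none of the general theorems is needed.

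Theorem 4.1 below gives all the conclusions of [4, Theorem 4.1], for every optimal pair and without the convexity hypotheses of [4], with one necessary correction. The statement in [4] asserts that the covector is continuous when there is no crossing time in $(0,T)$. This can fail if the trajectory reaches the interface exactly at time $T$. We give a counterexample and prove that the jump condition holds at $T$ in that case.

Section 2 sets up the problem. Section 3 contains the first two steps. Section 4 contains the third step, the theorem and the counterexample. Section 5 discusses the scope of the method.

## 2 Setting of the regional optimal control problem

### 2.1 Notation and basic facts

We write $\cdot$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|_\infty$ for the uniform norm on $[0,T]$, $B[0,R]$ for the closed ball, and $\operatorname{co}$ for the convex hull.

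Let $\psi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. We use two standard properties of its Clarke subdifferential $\partial_C\psi$ (see [7, Section 2.1]):

- it has nonempty compact convex values, is locally bounded, and has a closed graph;
- the minimum and the maximum of $v\cdot a$ over $v\in\partial_C\psi(x)$ are the lower and upper limits of $(\psi(x'+\varepsilon a)-\psi(x'))/\varepsilon$ as $x'\to x$ and $\varepsilon\downarrow0$.

The upper Dini derivative
$$d^+\psi(x;a):=\limsup_{\varepsilon\downarrow0}\frac{\psi(x+\varepsilon a)-\psi(x)}{\varepsilon}$$
is Lipschitz in $a$. By the second property,
$$\min_{v\in\partial_C\psi(x)}v\cdot a\;\le\; d^+\psi(x;a)\;\le\;\max_{v\in\partial_C\psi(x)}v\cdot a. \tag{2.1}$$

### 2.2 Statement of the problem

Let $T>0$, let $U\subset\mathbb R^m$ be nonempty and compact, and let $\mathcal U$ be the set of measurable functions $u:[0,T]\to U$. Let $g:\mathbb R^n\to\mathbb R$ and $f_1,f_2:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be of class $C^1$, with $|f_i(x,\omega)|\le c_0(1+|x|)$ on $\mathbb R^n\times U$ for some $c_0\ge 0$. Given a locally Lipschitz function $\psi$, set
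$$X_1:=\{\psi<0\},\qquad \Gamma:=\{\psi=0\},\qquad X_2:=\{\psi>0\},$$
and fix $x_0\in X_1$. Define $f(x,\omega):=f_i(x,\omega)$ for $x\in X_i$, and $F(x):=\operatorname{co}\big(f_1(x,U)\cup f_2(x,U)\big)$. (Formula (2.7) of [4] exchanges the two indices. We follow the convention of the proofs there, and the hypotheses are symmetric in $f_1,f_2$.)

A pair $(x,u)$ is *admissible* if $u\in\mathcal U$, $x:[0,T]\to\mathbb R^n$ is absolutely continuous, $x(0)=x_0$, and for a.e. $t$,
$$\dot x(t)=f(x(t),u(t))\ \text{ if } x(t)\notin\Gamma,\qquad \dot x(t)\in F(x(t))\ \text{ if } x(t)\in\Gamma .$$
The problem is to
$$\text{minimize } g(x(T)) \text{ over all admissible pairs } (x,u). \tag{2.2}$$

Fix $R$ such that all admissible trajectories stay in $B[0,R]$, which is possible by linear growth. Throughout the paper we assume the strong transverse hypothesis of [4].

**Assumption 2.1.** *There is $\kappa>0$ such that $v\cdot f_i(x,\omega)\ge\kappa$ for all $x\in\Gamma\cap B[0,R]$, $v\in\partial_C\psi(x)$, $\omega\in U$ and $i=1,2$.*

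By Lemma 3.1 below, an admissible trajectory lies on $\Gamma$ at one instant at most. The condition imposed on $\Gamma$ is therefore immaterial, and (2.2) is the problem studied in [4].

## 3 Penalization of the interface and sensitivity analysis

### 3.1 Behavior of trajectories at the interface

We begin with a quantitative form of [4, Lemma 3.1].

**Lemma 3.1.** *There is $\delta>0$ with the following property. Let $y:[0,T]\to B[0,R+\delta]$ be absolutely continuous, with $y(0)=x_0$ and $\dot y\in F(y)$ a.e., and set $h:=\psi\circ y$. Then:*

(a) *$\dot h(t)\ge\kappa/2$ for a.e. $t$ such that $|h(t)|\le\delta$;*

(b) *either $h<0$ on $[0,T]$, or $h$ has a single zero $s\in(0,T]$, with $h<0$ on $[0,s)$ and $h>0$ on $(s,T]$.*

*Proof.* For some $\delta>0$, we have $v\cdot f_i(x,\omega)\ge\kappa/2$ whenever $|x|\le R+\delta$, $|\psi(x)|\le\delta$, $v\in\partial_C\psi(x)$, $\omega\in U$ and $i=1,2$. Otherwise, letting $\delta\downarrow0$ and extracting a convergent subsequence of $(x,v,\omega)$ would contradict Assumption 2.1. The inequality extends to convex combinations, hence to all velocities in $F(x)$.

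The function $h$ is absolutely continuous. Wherever $y$ and $h$ are both differentiable, $\dot h(t)=d^+\psi(y(t);\dot y(t))$, because $\psi$ is locally Lipschitz. So (2.1) gives (a).

By (a), $h$ is strictly increasing near each of its zeros. Suppose that $h$ vanishes, and let $s$ be its first zero. Then $h<0$ on $[0,s)$, since $h(0)<0$. If there were a next zero $s'$, then $h$ would be positive on $(s,s')$ and could not be increasing near $s'$. This gives (b). $\square$

From now on, $(x^*,u^*)$ is an optimal pair of (2.2). By Lemma 3.1, $x^*$ meets $\Gamma$ at most once. We denote by $\tau\in(0,T]$ the time at which it does, and we set $\tau:=T$ if it never does.

### 3.2 An exact penalization result for switched trajectories

For $u\in\mathcal U$ and $s\in[0,T]$, the *switched trajectory* $y_{u,s}$ is the solution of
$$y(0)=x_0,\qquad \dot y=f_1(y,u)\ \text{ a.e. on }(0,s),\qquad \dot y=f_2(y,u)\ \text{ a.e. on }(s,T).$$
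The interface plays no role in this definition. Note that $x^*=y_{u^*,\tau}$, and that $y_{u,s}=y_{u,s'}$ on $[0,\min(s,s')]$.

By linear growth, all switched trajectories lie in one ball, on which $g$ and $\psi$ have a Lipschitz constant $M$. Gronwall's lemma gives a constant $C$, independent of $u$, such that
$$|y_{u,s}(t)-y_{u,s'}(t')|\le C\big(|s-s'|+|t-t'|\big). \tag{3.1}$$

**Proposition 3.1.** *There are $L\ge0$ and $\eta>0$ such that every switched trajectory $y=y_{u,\sigma}$ with $\|y\|_\infty\le R+\eta$ and $|\psi(y(\sigma))|\le\eta$ satisfies*
$$g(y(T))+L\,|\psi(y(\sigma))|\ \ge\ g(x^*(T)). \tag{3.2}$$

*Proof.* We keep the control and correct the switching time. Set
$$h(s):=\psi(y_{u,s}(s)),\qquad \rho:=\frac{2|h(\sigma)|}{\kappa}\le\frac{2\eta}{\kappa},\qquad J:=[\sigma-\rho,\sigma+\rho]\cap[0,T].$$
By (3.1), we can fix $\eta$, independently of $(u,\sigma)$, so small that $\|y_{u,s}\|_\infty\le R+\delta$ and $|h(s)|\le\delta$ for all $s\in J$. On $J$, the function $h$ coincides with $\psi\circ y_{u,\max J}$. Hence $\dot h\ge\kappa/2$ a.e. on $J$, by Lemma 3.1(a).

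We cannot have $h>0$ on all of $J$. Indeed, the left endpoint of $J$ is either $0$, where $h<0$, or $\sigma-\rho$, where $h\le h(\sigma)-\kappa\rho/2\le0$. Likewise, if $h<0$ on all of $J$, the right endpoint cannot be $\sigma+\rho$, so it is $T$. Thus there is $s\in J$ such that either $h(s)=0$, or $s=T$ and $h(s)<0$.

In both cases, Lemma 3.1(b) shows that $y_{u,s}$ lies in $X_1$ on $[0,s)$ and in $X_2$ on $(s,T]$. So $(y_{u,s},u)$ is admissible, and
$$g(x^*(T))\le g(y_{u,s}(T))\le g(y(T))+MC\rho .$$
This is (3.2) with $L:=2MC/\kappa$. $\square$

### 3.3 Variations of the optimal solution

Set $A(t):=D_xf(x^*(t),u^*(t))$ for $t\ne\tau$, and $E:=\big((0,T)\setminus\{\tau\}\big)\times U$. For $(s,\omega)\in E$, let $w_{s,\omega}$ be the bounded solution on $[0,T]$ of
$$w(t)=\int_0^t\big(Aw-\dot x^*\big)\,dt'+T f(x^*(s),\omega)\,\mathbf 1_{\{s<t\}}. \tag{3.3}$$
It is absolutely continuous apart from one jump at $s$. Let $W$ be the convex hull of the functions $w_{s,\omega}$.

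**Lemma 3.2.** *For every $w\in W$, there are switched trajectories $y_\varepsilon=y_{u_\varepsilon,\sigma_\varepsilon}$, $0<\varepsilon<1$, with $\sigma_\varepsilon=T$ if $\tau=T$, such that $\|y_\varepsilon-x^*\|_\infty=O(\varepsilon)$ and*
$$y_\varepsilon(\sigma_\varepsilon)=x^*(\tau)+\varepsilon w(\tau)+o(\varepsilon),\qquad y_\varepsilon(T)=x^*(T)+\varepsilon w(T)+o(\varepsilon).$$

*Proof.* Write $w=\sum_j\lambda_jw_{t_j,\omega_j}$, a finite sum with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Define
$$\theta_\varepsilon(t):=(1-\varepsilon)t+\varepsilon T\sum_{t_j<t}\lambda_j .$$
This function is strictly increasing, fixes $0$ and $T$, and its jumps leave finitely many gaps in $[0,T]$. Set $u_\varepsilon(\theta_\varepsilon(t)):=u^*(t)$. In the gap created at $t_j$, let $u_\varepsilon$ equal $\omega_j$ on an interval of length $\varepsilon T\lambda_j$; if several $t_j$ coincide, place these intervals one after another. Finally, set $\sigma_\varepsilon:=\theta_\varepsilon(\tau)$ and $\xi_\varepsilon:=y_\varepsilon\circ\theta_\varepsilon$.

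Write $f^t:=f_1$ for $t<\tau$ and $f^t:=f_2$ for $t>\tau$. By (3.1), $y_\varepsilon$ varies by $O(\varepsilon)$ within a gap. Hence, uniformly in $t$,
$$\xi_\varepsilon(t)=x_0+(1-\varepsilon)\int_0^tf^{t'}(\xi_\varepsilon,u^*)\,dt'+\varepsilon T\sum_{t_j<t}\lambda_jf^{t_j}(\xi_\varepsilon(t_j),\omega_j)+O(\varepsilon^2). \tag{3.4}$$
Subtracting $x^*(t)=x_0+\int_0^tf^{t'}(x^*,u^*)\,dt'$ and applying Gronwall's lemma gives $\|\xi_\varepsilon-x^*\|_\infty=O(\varepsilon)$. Since $f_1,f_2$ are $C^1$ and $U$ is compact, it follows that, uniformly a.e.,
$$f^t(\xi_\varepsilon,u^*)=\dot x^*+A(\xi_\varepsilon-x^*)+o(\varepsilon).$$
Inserting this in (3.4) and using (3.3), we see that $e_\varepsilon:=\xi_\varepsilon-x^*-\varepsilon w$ satisfies $e_\varepsilon(t)=\int_0^tAe_\varepsilon\,dt'+o(\varepsilon)$ uniformly in $t$. So $\|e_\varepsilon\|_\infty=o(\varepsilon)$, by Gronwall's lemma again.

Taking $t=\tau$ and $t=T$ gives the two expansions. The uniform estimate follows from (3.1), because $|\theta_\varepsilon(t)-t|\le\varepsilon T$. $\square$

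We record the first order changes of the switching point and of the cost in the convex set
$$K:=\big\{\big(w(\tau),\,\nabla g(x^*(T))\cdot w(T)\big)\;;\;w\in W\big\}\subset\mathbb R^n\times\mathbb R .$$

**Proposition 3.2.** *If $x^*$ does not meet $\Gamma$, then $r\ge0$ for all $(a,r)\in K$. If $z:=x^*(\tau)\in\Gamma$, then*
$$r+L\,|d^+\psi(z;a)|\ge0\quad\text{for all }(a,r)\in K. \tag{3.5}$$

*Proof.* Let $(a,r)$ come from $w\in W$, and let $y_\varepsilon$ be given by Lemma 3.2. Then $g(y_\varepsilon(T))=g(x^*(T))+\varepsilon r+o(\varepsilon)$.

In the first case, $\sigma_\varepsilon=T$ and $y_\varepsilon$ stays in $X_1$ for small $\varepsilon$. It is therefore admissible, and $r\ge0$.

In the second case, Proposition 3.1 applies for small $\varepsilon$. Since $\psi$ is Lipschitz near $z$, it gives
$$\varepsilon r+L\,|\psi(z+\varepsilon a)|+o(\varepsilon)\ge0.$$
Recall that $\psi(z)=0$. Divide by $\varepsilon$, and let $\varepsilon\downarrow0$ along a sequence that realizes the upper limit $d^+\psi(z;a)$. $\square$

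## 4 Nonsmooth hybrid maximum principle

### 4.1 Existence of a multiplier

The next lemma turns (3.5) into a linear inequality.

**Lemma 4.1.** *Let $K\subset\mathbb R^n\times\mathbb R$ be a nonempty convex set satisfying (3.5). Then there are $\nu\in[-L,L]$ and $v\in\partial_C\psi(z)$ such that*
$$r+\nu\,v\cdot a\ge0\quad\text{for all }(a,r)\in K.$$

*Proof.* By (3.5), the continuous function $(a,r)\mapsto d^+\psi(z;a)$ does not vanish on the convex set $K\cap\{r<0\}$. It therefore has a constant sign $\chi\in\{-1,1\}$ there (take $\chi=1$ if this set is empty). Consider the compact convex set
$$Q:=\big\{(\chi\mu v,\,1)\;;\;0\le\mu\le L,\ v\in\partial_C\psi(z)\big\}.$$
We claim that
$$\max_{q\in Q}q\cdot k\ge0\quad\text{for all }k=(a,r)\in K. \tag{4.1}$$
If $r\ge0$, take $\mu=0$. If $r<0$, take $\mu=L$. In that case (2.1) gives
$$|d^+\psi(z;a)|=\chi\, d^+\psi(z;a)\le\max_{v\in\partial_C\psi(z)}\chi\, v\cdot a,$$
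and (4.1) follows from (3.5). By homogeneity and continuity, (4.1) extends to the closed convex cone $\widehat K$ generated by $K$.

It remains to show that $Q$ meets the closed convex cone $P:=\{q\;;\;q\cdot k\ge0\text{ for all }k\in K\}$. If it does not, strict separation gives a vector $\bar k$ with $q\cdot\bar k\ge0$ for all $q\in P$ and $\max_{q\in Q}q\cdot\bar k<0$. The first property means that $\bar k\in\widehat K$, by the bipolar theorem. The second then contradicts (4.1). $\square$

**Remark 4.1.** The choice of $\chi$ is what makes the jump a multiple of a single subgradient. Without it, one would only obtain a vector of $L\operatorname{co}\big(\partial_C\psi(z)\cup-\partial_C\psi(z)\big)$, which need not have that form.

### 4.2 Derivation of the nonsmooth HMP

**Theorem 4.1.** *Assume the hypotheses of Section 2.2, including Assumption 2.1, and let $(x^*,u^*)$ be an optimal pair of (2.2). Then $x^*$ meets $\Gamma$ at most once, and there is a piecewise absolutely continuous function $p:[0,T]\to\mathbb R^n$ with the following properties.*

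(i) *Adjoint equation:*
$$\dot p(t)=-D_xf(x^*(t),u^*(t))^\top p(t)\quad\text{for a.e. }t\in[0,T].$$

(ii) *Terminal condition:* $p(T)=-\nabla g(x^*(T))$.

(iii) *Maximization condition:*
$$u^*(t)\in\operatorname{argmax}_{\omega\in U}\,p(t)\cdot f(x^*(t),\omega)\quad\text{for a.e. }t\in[0,T].$$

(iv) *Jump condition: if $x^*$ does not meet $\Gamma$, then $p$ is absolutely continuous on $[0,T]$. If $x^*$ meets $\Gamma$ at $\tau\in(0,T]$, then $p$ is absolutely continuous on $[0,\tau)$ and on $[\tau,T]$, and*
$$p(\tau)-p(\tau^-)=\nu v\quad\text{for some }\nu\in\mathbb R\text{ and }v\in\partial_C\psi(x^*(\tau)).$$

(v) *Constancy of the Hamiltonian: there is $c\in\mathbb R$ such that*
$$p(t)\cdot f(x^*(t),u^*(t))=c\quad\text{for a.e. }t\in[0,T].$$

When $\tau<T$, the time $\tau$ is a crossing time from $X_1$ to $X_2$ and $p(\tau)=p(\tau^+)$, so that (iv) is the discontinuity condition of [4].

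*Proof.* The first assertion follows from Lemma 3.1. If $x^*$ meets $\Gamma$, set $\zeta:=\nu v$, with $\nu$ and $v$ given by Proposition 3.2 and Lemma 4.1. Otherwise set $\zeta:=0$. In both cases,
$$\nabla g(x^*(T))\cdot w(T)+\zeta\cdot w(\tau)\ge0\quad\text{for all }w\in W. \tag{4.2}$$

Define $p$ by solving $\dot p=-A^\top p$ backward, first on $[\tau,T]$ from $p(T)=-\nabla g(x^*(T))$, and then on $[0,\tau)$ from $p(\tau^-)=p(\tau)-\zeta$. Conditions (i), (ii) and (iv) hold by construction. Set
$$c:=\frac1T\int_0^Tp\cdot\dot x^*\,dt .$$

Let $(s,\omega)\in E$ and $w=w_{s,\omega}$. The function $p\cdot w$ vanishes at $0$ and has derivative $-p\cdot\dot x^*$ a.e. It is absolutely continuous apart from the jump $T\,p(s)\cdot f(x^*(s),\omega)$ at $s$ and the jump $\zeta\cdot w(\tau)$ at $\tau$. Therefore
$$-\nabla g(x^*(T))\cdot w(T)=p(T)\cdot w(T)=-Tc+T\,p(s)\cdot f(x^*(s),\omega)+\zeta\cdot w(\tau).$$
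So (4.2) gives
$$p(s)\cdot f(x^*(s),\omega)\le c\quad\text{for all }(s,\omega)\in E. \tag{4.3}$$
Taking $\omega=u^*(s)$ shows that $p\cdot\dot x^*\le c$ a.e. Since $c$ is the mean value of $p\cdot\dot x^*$, equality holds a.e. This is (v), and (v) together with (4.3) gives (iii). $\square$

### 4.3 The case of a contact at the final time

The following example shows that the jump in (iv) cannot be omitted when $\tau=T$. Take $n=2$, $T=1$, $U=[1,3]$, $x_0=(-2,0)$ and
$$\psi(x)=x_1,\qquad f_1(x,\omega)=(\omega,\omega),\qquad f_2(x,\omega)=(1,0),\qquad g(x)=-x_2 .$$
Assumption 2.1 holds with $\kappa=1$. The convexity hypotheses of [4] also hold, since the dynamics is affine in the control and $U$ is an interval.

Along an admissible trajectory, $x_2=x_1+2\le2$ until $\Gamma$ is reached, and $x_2$ is constant afterwards. Hence $u^*\equiv2$ is optimal, with $x^*(t)=(2t-2,2t)$. This trajectory meets $\Gamma$ only at $t=1$, so it has no crossing time in $(0,1)$.

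A continuous covector satisfying (i) and (ii) would be $p\equiv(0,1)$, and (iii) would then force $u^*=3$ a.e. So no such covector exists. On the other hand, Theorem 4.1 holds with $\nu=1$, $v=(1,0)$, $c=0$ and $p=(-1,1)$ on $[0,1)$.

## 5 Discussion and conclusion

For two regions and under the strong transverse hypothesis, the nonsmooth HMP follows from a penalty estimate, a linearization and a separation. The convexity hypotheses of [4] serve there to pass to the limit in trajectories and covectors. They are not needed here, because the covector is defined directly along the given optimal pair. For the same reason, the question of one-sided limits of the control at the crossing time, discussed in [4, Remark 4.1], does not arise.

Lemma 4.1 uses $\partial_C\psi(z)$ only through (2.1). In (iv), this set can thus be replaced by any nonempty compact convex set satisfying (2.1) at $z=x^*(\tau)$. For instance, if $\psi$ is differentiable at that one point, the jump can be taken to be a multiple of $\nabla\psi(z)$.

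The sign argument is specific to a single scalar constraint. We have not treated several successive crossings, for which an extension is stated in [4, Section 4.3], nor terminal constraints or weaker transverse hypotheses. It would be interesting to know whether these cases admit an equally elementary treatment.
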